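# AN EXACT POLYNOMIAL-TIME ALGORITHM FOR AFFINE PSEUDOMONOTONE BILEVEL AND MULTILEVEL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchies of equilibrium problems in which each level is posed on the solution set of the previous one. The feasible set is a rational polyhedron, given either by inequalities or by a separation oracle and a bound on the size of its inequalities. Each bifunction is of affine type with rational data, convex in its second argument, and pseudomonotone with respect to its solution set. We prove that an exact solution and a description of the whole solution set can be computed in polynomial time, even when the number of levels is part of the input. No level has to be monotone. If the pseudomonotonicity inequality is required at only one solution, the bilevel problem becomes NP-hard. We also show that merging the levels into a weighted sum can require weights with exponentially many digits.

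*Key words and phrases.* Bilevel equilibrium problem, pseudomonotone bifunction, polynomial time, ellipsoid method, height of a subspace.

*Mathematics Subject Classification:* 90C33, 90C60, 65K15.

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex. For a bifunction $g$ with $g(x,x)=0$ and a set $X\subset C$, write
$$Sol(g,X)=\{x\in X:\ g(x,y)\ge0\ \ \forall y\in X\}.$$
The Bilevel Equilibrium Problem (BEP) asks for a point of $Sol(f,Sol(g,C))$, so that the upper level $f$ selects among the equilibria of the lower level $g$. With $k$ ranked criteria, the task is to find a point of $S_k$, where
$$S_0=C,\qquad S_i=Sol(g_i,S_{i-1}),\quad i=1,\dots,k. \tag{1.1}$$

**Definition 1.1.** On a set $X$, a bifunction $g$ is called

(i) *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in X$;

(ii) *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for all $x,y\in X$;

(iii) *pseudomonotone with respect to its solution set* if $g(x,p)\le0$ for all $x\in X$ and $p\in Sol(g,X)$.

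Each property implies the next.

The BEP goes back to Chadli, Chbani and Riahi [4]. Moudafi [12] treated it by a proximal method, and Yuying et al. [16] by extragradient methods. Jolaoso, Aremu and Oyewole [10] gave an inertial subgradient extragradient method that needs neither a line search nor the Lipschitz-like constants. They obtain strong convergence for a strongly monotone upper level and a lower level with property (iii), under convexity and continuity assumptions.

Their theorem does not bound the work needed to reach the solution. Recent results for monotone problems [3, 5] bound residuals or gap functions by negative powers of the iteration count. Zhang et al. [17] showed that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem in a number of steps that depends only on the accuracy, the smoothness and the initial distance. We ask whether equilibrium selection is tractable under hypothesis (iii).

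We answer this question for polyhedral $C$ and bifunctions of *affine type*,
$$g_i(x,y)=\langle P_ix+Q_iy+q_i,\ y-x\rangle,\qquad Q_i\text{ positive semidefinite}. \tag{1.2}$$
This class contains the Nash–Cournot market and the other finite-dimensional test problem of [10]. It also contains convex quadratic programs and bilinear zero-sum games.

The closest earlier results concern one level. A monotone affine problem reduces to convex quadratic programming, which takes polynomial time [11], and its solution set is a polyhedron [6]. Pseudomonotone linear complementarity problems were studied by Gowda [8]. Anagnostides, Farina, Sandholm and Zhang [1] find an $\varepsilon$-solution of a Lipschitz variational inequality on a bounded set in time polynomial in $n$ and $\log(1/\varepsilon)$, provided the inequality in (iii) holds for *some* solution $p$. Three obstacles separate these results from problem (1.1).

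- The next level needs the entire solution set. Under the hypothesis of [1], the BEP is NP-hard (Example 4.5).
- Solving the levels in turn enlarges the input polynomially at each level, or nests one ellipsoid method inside another. This handles a fixed number of monotone levels, but the degree of the resulting bound grows with $k$. Already $S_1$ can have exponentially many facets (Example 4.2). Without (iii), the number of digits can double at every level (Example 4.3).
- The usual regularization replaces the hierarchy by one bifunction $\sum_i w_ig_i$. Even for monotone levels, the weights may need exponentially many digits (Example 4.4).

Our main result, Theorem 3.9, states that for rational data of the form (1.2) over a rational polyhedron, with property (iii) at each level, problem (1.1) can be solved exactly in polynomial time. The degree of the polynomial does not depend on $k$. The polyhedron may be unbounded, and it may be given by a separation oracle.

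The proof has three parts. First, on the relevant subspace each level can be replaced by its skew-symmetric part. Second, all the sets $S_i$ can be described by a single chain of faces of one fixed cone, so oracles are never nested across levels. Third, a lattice argument shows that each level adds only polynomially many digits to the description.

Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 gives applications and the examples mentioned above.

## 2. Preliminaries

For $Y\subset\mathbb R^r$, we write $\operatorname{ri}Y$ for the relative interior, $Y^\perp$ for the orthogonal complement, and $Y^*=\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in Y\}$ for the dual cone. The *size* of a rational object is its binary encoding length. A rational subspace is always stored by its reduced row echelon basis.

A *presentation* of a rational polyhedron $P\subset\mathbb R^r$ consists of two things:

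- an integer $\varphi$ such that $P$ is defined by inequalities of size at most $\varphi$ each;
- a separation oracle, which for a rational $z$ either confirms $z\in P$ or returns an inequality valid on $P$ and violated by $z$.

As in [9], oracle answers have size polynomial in $\varphi$ and the size of the query. Running times are measured in terms of $r$, $\varphi$ and the size of any further input, and they count oracle calls.

**Lemma 2.1** ([9, Lemma 6.2.4, Theorem 6.4.9 and Section 6.5]).

(i) *A polyhedron defined by inequalities of size at most $\varphi$ is generated by points and rays of size polynomial in $r$ and $\varphi$, and conversely.*

(ii) *From a presentation of $P$ one can, in polynomial time, decide whether $P$ is empty, optimize a linear function over $P$, and compute the affine hull, a relative interior point, and a vertex if there is one.*

(iii) *Given $\varphi$ and a linear optimization oracle for $P$, one can separate over $P$ in polynomial time.*

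Consequently, presentations can be passed to products, intersections, affine images and dual cones at polynomial cost. Such an operation may raise the degree of the polynomial, so we shall nest only a bounded number of them.

For polyhedral cones, Farkas' lemma gives $(\Gamma\cap\Gamma')^*=\Gamma^*+\Gamma'^*$. A polyhedral cone $\Gamma$ is *proper* in a subspace $W$ if it spans $W$ and contains no line. For such a cone we take the dual within $W$, and we define the *conjugate* of a face $\Phi$ by $\Phi^\diamond=\Gamma^*\cap\Phi^\perp$. Conjugation is a bijection between the faces of $\Gamma$ and those of $\Gamma^*$, and
$$\Phi^{\diamond\diamond}=\Phi,\qquad \operatorname{span}\Phi^\diamond=W\cap\Phi^\perp. \tag{2.1}$$
The cone of feasible directions of $\Gamma$ at any point of $\operatorname{ri}\Phi$ is $\Gamma+\operatorname{span}\Phi$. The symbol $\oplus$ denotes a sum of sets lying in orthogonal subspaces.

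Following Schmidt [14], the *height* $h(V)$ of a rational subspace $V\subset\mathbb R^r$ is the binary logarithm of the covolume of the lattice $V\cap\mathbb Z^r$, with $h(\{0\})=0$. Clearly $h(V\times V')=h(V)+h(V')$.

**Lemma 2.2.** *The height of $V$ is bounded by a polynomial in the size of any rational basis. The reduced row echelon basis of $V$ has size polynomial in $r$ and $h(V)$.*

*Proof.* For the first claim, clear denominators and apply Hadamard's inequality. For the second, the entries of the echelon basis are, up to sign, ratios of maximal minors of a lattice basis. By the Cauchy–Binet formula, these minors are integers of absolute value at most $2^{h(V)}$. □

## 3. Main results

Put $M_i=P_i+Q_i$ and $A_i(x)=M_ix+q_i$. Then
$$g_i(x,y)=\langle A_i(x),y-x\rangle+\langle Q_i(y-x),y-x\rangle. \tag{3.1}$$
The last term is nonnegative and of second order. Hence, for convex $X$, the set $Sol(g_i,X)$ equals
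$$Sol(A_i,X):=\{x\in X:\ \langle A_i(x),y-x\rangle\ge0\ \ \forall y\in X\}.$$

**Assumption 1.** The bifunctions have the form (1.2) with rational data. The set $C$ is a rational polyhedron, given by a list of inequalities or by a presentation.

**Assumption 2.** For $i=1,\dots,k$,
$$\langle A_i(x),p-x\rangle\le0\qquad\forall x\in S_{i-1},\ p\in S_i. \tag{3.2}$$

**Remark 3.1.** By (3.1), condition (3.2) holds when $g_i$ is pseudomonotone on $S_{i-1}$ with respect to its solution set, which is hypothesis (B1) of [10]. In particular, Assumption 2 holds if, for each $i$, either $g_i$ is pseudomonotone on $C$ or $M_i$ is positive semidefinite. The algorithm relies on Assumption 2 and does not test it.

Multiplying $A_i$ by a positive integer, we may assume that $q_i$ is integral and that $M_i$ has even integer entries. Let $\sigma$ be the total input size, including $n$, $k$ and $\varphi$. We call an object *short* if its size is bounded by a polynomial in $\sigma$ that depends neither on the level nor on $k$.

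The algorithm represents each $S_i$ in the form
$$S_i=\pi(X_i),\qquad X_i=(e_i+L_i)\cap(\mathbb R^n\times\Gamma_i),\qquad \pi(x,s)=x. \tag{3.3}$$
Here $\Gamma_i$ is a proper cone in $\mathbb R^m$, $N=n+m$, $e_i\in\mathbb Q^N$, and $L_i\subset\mathbb R^N$ is a rational subspace. The dimension $m$ is the same at every level.

If $C=\{x:Bx\ge b\}$ is given by $m$ inequalities, take $\Gamma_0=\mathbb R^m_+$ and $e_0+L_0=\{(x,Bx-b):x\in\mathbb R^n\}$.

If a nonempty $C$ is given by a presentation, form the double dual cone of $\{(u,v,1):u,v\ge0,\ u-v\in C\}$. This cone contains no line. Compute its span, project that span bijectively onto $m\le 2n+1$ of the coordinates, and let $\Gamma_0$ be the image of the cone. The original coordinates $(u,v,t)$ are then linear functions of $s\in\mathbb R^m$, and we take $e_0+L_0=\{(x,s):t=1,\ x=u-v\}$.

In both cases (3.3) holds for $i=0$, the data $e_0,L_0$ are short, and we have a presentation of $\Gamma_0$ with short inequalities.

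**Algorithm 3.2.**

**Initialization:** If $C=\emptyset$, stop. Otherwise construct $(e_0,L_0,\Gamma_0)$ and set $i=1$.

**Step 1:** Write $(e,L,\Gamma,X)$ for the objects of level $i-1$. On $\mathbb R^N$ define $A(x,s)=(A_i(x),0)$. Split its linear part as $M=H+K$, with $H$ symmetric and $K$ skew-symmetric. Let $Z=Sol(A,X)$.

If $Z=\emptyset$, report $S_i=\emptyset$ and stop. Otherwise compute $z^\circ=(x^\circ,s^\circ)\in\operatorname{ri}Z$ and the face $\Phi$ of $\Gamma$ with $s^\circ\in\operatorname{ri}\Phi$. Put
$$\Lambda=\{0\}\times\Phi^\perp,\qquad U=L\cap\Lambda^\perp,\qquad D=\{d\in U:\ Hd\in U^\perp\}.$$

**Step 2:** Find an orthant that meets the polyhedron
$$\mathcal P=\{(z,\lambda):\ z\in(e+L)\cap(\mathbb R^n\times\Phi),\ \ \lambda\in\{0\}\times\Phi^\diamond,\ \ A(z)-\lambda\in L^\perp\}.$$
Compute a vertex $(\bar z,\bar\lambda)$ of the intersection of $\mathcal P$ with this orthant.

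**Step 3:** Set
$$\Gamma_i=\Phi\oplus\Phi^\diamond,\qquad e_i=\bar z+\bar\lambda,\qquad L_i=\{d+\lambda:\ d\in D,\ \lambda\in\Lambda,\ Kd-\lambda\in L^\perp\}.$$
If $i=k$, stop. Otherwise increase $i$ by one and return to Step 1.

Restricting a cone to a face is the basic step of facial reduction [2]. Here we also keep the conjugate face, whose coordinates store the multipliers.

We first prove that the algorithm is correct.

**Lemma 3.3.** *Suppose that $\pi(X)=S_{i-1}$ and $Z\neq\emptyset$. Then $Z$ is closed and convex. Put*
$$Y=X\cap(\mathbb R^n\times\Phi),\qquad T=L\cap\big(\mathbb R^n\times(\Gamma+\operatorname{span}\Phi)\big).$$
*The following statements hold.*

(i) *$Z=\{z\in Y:A(z)\in T^*\}$, and $Z$ is the projection of $\mathcal P$ onto its first component.*

(ii) *$H$ is positive semidefinite on $U$, and $D=\{d\in U:\langle Hd,d\rangle=0\}$.*

(iii) *For every $p\in Z$,*
$$Z=\{z\in Y:\ z-p\in D,\ \ A(p)+K(z-p)\in T^*\}. \tag{3.4}$$

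*Proof.* We have $Z=\{z\in X:\pi(z)\in S_i\}$, so (3.2) gives
$$\langle A(y),z-y\rangle\le0\qquad\forall y\in X,\ z\in Z. \tag{3.5}$$
Conversely, a point $z\in X$ that satisfies these inequalities for all $y\in X$ lies in $Z$: replace $y$ by $z+t(y-z)$, divide by $t$, and let $t\downarrow0$. Thus $Z$ is closed and convex.

(i) Since $z^\circ\in\operatorname{ri}Z$ and $\Phi$ is a face, $Z\subset Y$. Let $Y^\circ=X\cap(\mathbb R^n\times\operatorname{ri}\Phi)$. At every point of $Y^\circ$, the cone of feasible directions of $X$ is $T$. Hence $A(z)\in T^*$ for $z\in Z\cap Y^\circ$. Segments towards $z^\circ$ show that $Z\cap Y^\circ$ is dense in $Z$, so $A(z)\in T^*$ on all of $Z$. The reverse inclusion holds because $X-z\subset T$ for $z\in Y$. The claim about $\mathcal P$ follows from Farkas' lemma, which gives
$$T^*=L^\perp+\big(\{0\}\times\Phi^\diamond\big). \tag{3.6}$$
Note also that $Y-Y\subset U$ and $T+U=T$. In particular, $A(z)\in U^\perp$ for every $z\in Z$.

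(ii) Taking $y=z+tv$ in (3.5), with $t>0$ small, yields
$$z\in Z\cap Y^\circ,\quad v\in T,\quad\langle A(z),v\rangle=0\quad\Longrightarrow\quad\langle Hv,v\rangle\ge0. \tag{3.7}$$
This applies to $z=z^\circ$ and every $v\in U$. The formula for $D$ follows, because a positive semidefinite form vanishes exactly on its kernel.

(iii) Let $z\in Z$ and $d=z-p$. Both $A(z)$ and $A(p)$ are orthogonal to $d\in U$. Therefore $\langle Hd,d\rangle=0$, that is, $d\in D$.

Fix $v\in T$, and assume first that $p\in Y^\circ$. For small $t>0$, inequality (3.5) with $y=p+tv$ reads
$$\langle A(p)+tMv,\ d-tv\rangle\le0.$$
Use $\langle A(p),d\rangle=0$, divide by $t$, and let $t\downarrow0$. This gives $\langle A(p)-M^{\mathsf T}d,v\rangle\ge0$. By (i), also $\langle A(p)+Md,v\rangle\ge0$. The average of these two inequalities is $\langle A(p)+Kd,v\rangle\ge0$. By density, this holds for every $p\in Z$. Thus $Z$ is contained in the right side of (3.4).

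Now let $z$ belong to the right side, put $d=z-p$, and suppose that $z\notin Z$. Let $z_t=z^\circ+t(z-z^\circ)$, and let $\tau<1$ be the largest $t\in[0,1]$ with $z_t\in Z$. Then $z_\tau\in Z\cap Y^\circ$.

The cone $T$ has finitely many generators $v$. The affine functions $t\mapsto\langle A(z_t),v\rangle$ are all nonnegative at $\tau$, and by (i) one of them is negative at each $t\in(\tau,1]$. Hence some generator $v$ satisfies
$$\langle A(z_\tau),v\rangle=0,\qquad\langle A(z),v\rangle<0.$$
For every real $\rho$, we have $v+\rho d\in T$ and $\langle A(z_\tau),v+\rho d\rangle=0$. Since $\langle Hd,d\rangle=0$, implication (3.7) gives
$$\langle Hv,v\rangle+2\rho\langle Hd,v\rangle\ge0\qquad\forall\rho\in\mathbb R.$$
Therefore $\langle Hd,v\rangle=0$. It follows that $\langle A(z),v\rangle=\langle A(p)+Kd,v\rangle\ge0$, a contradiction. □

**Lemma 3.4.** *If $\pi(X_{i-1})=S_{i-1}$ and $S_i\ne\emptyset$, then $\pi(X_i)=S_i$.*

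*Proof.* We have $\bar\lambda\in\Lambda$ and $A(\bar z)-\bar\lambda\in L^\perp$. Hence $e_i+L_i$ consists of the sums $z+\lambda$ such that
$$z\in\bar z+D,\qquad\lambda\in\Lambda,\qquad A(\bar z)+K(z-\bar z)-\lambda\in L^\perp.$$
Here $z\in(e+L)\cap\Lambda^\perp$. Such a sum therefore lies in $\mathbb R^n\times\Gamma_i$ exactly when $z\in Y$ and $\lambda\in\{0\}\times\Phi^\diamond$. By (3.4) and (3.6), the points $z$ that occur are precisely those of $Z$. Finally, $\pi(z+\lambda)=\pi(z)$ and $\pi(Z)=S_i$. □

We next show that the cones stay simple. For faces $F\subset G$ of $\Gamma_0$, let $G/F$ be the orthogonal projection of $G$ onto $\operatorname{span}G\cap F^\perp$. This cone is proper in that subspace, and its faces are the cones $E/F$, where $E$ is a face of $\Gamma_0$ with $F\subset E\subset G$. We write $(G/F)^*$ for its dual within the same subspace.

A *flag cone* is a cone $\Gamma^1\oplus\dots\oplus\Gamma^\ell$ associated with a chain of faces
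$$\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_\ell=\Gamma_0,$$
where each block $\Gamma^j$ is either $F_j/F_{j-1}$ or its dual. The block $\Gamma^j$ spans $W_j=\operatorname{span}F_j\cap F_{j-1}^\perp$, and $\ell\le m$. We store a flag cone as the list of the subspaces $\operatorname{span}F_j$, together with one bit for each block. The cone $\Gamma_0$ is itself a flag cone.

**Lemma 3.5.** *Let $\Gamma$ be a flag cone and let $\Phi$ be a face of $\Gamma$.*

(i) *The stored form of $\Gamma$ is short, and $\Gamma$ is defined by short inequalities. Separation over $\Gamma$ takes time bounded by a fixed polynomial in $\sigma$ and the size of the query.*

(ii) *The cone $\Phi\oplus\Phi^\diamond$ is a flag cone, and $\Phi^\perp$ is spanned by some of its blocks. Its stored form can be computed in polynomial time from that of $\Gamma$ and a rational point $s^\circ\in\operatorname{ri}\Phi$.*

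*Proof.* (i) By Lemma 2.1(i), the extreme rays of $\Gamma_0$ have short generators. The span of any face has a basis of at most $m$ of them. Hence the subspaces $\operatorname{span}F_j$ and $W_j$, and the orthogonal projectors onto them, are short.

The cone $F_j/F_{j-1}$ is the projection of $\Gamma_0\cap\operatorname{span}F_j$ onto $W_j$. Each block is thus obtained from $\Gamma_0$ by one intersection, one linear image and at most one dualization within $W_j$, all with short data. Lemma 2.1 gives the claims for each block. To separate over $\Gamma$, project the query onto each $W_j$ and call the routine for that block.

(ii) Write $\Phi=\bigoplus_j\Phi_j$, where $\Phi_j$ is a face of $\Gamma^j$. Then $\Phi^\diamond=\bigoplus_j\Phi_j^\diamond$, so it suffices to treat one block. Put $F=F_{j-1}$ and $G=F_j$. The conjugate of the face $E/F$ of $G/F$ is
$$\{\lambda\in\operatorname{span}G\cap E^\perp:\ \langle\lambda,y\rangle\ge0\ \ \forall y\in G\}=(G/E)^*.$$
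By (2.1), whether $\Gamma^j$ is $G/F$ or its dual, there is a face $E$ with $F\subset E\subset G$ such that $\Phi_j$ and $\Phi_j^\diamond$ are $E/F$ and $(G/E)^*$, in some order. Insert these faces $E$ into the chain and delete repetitions. This exhibits $\Phi\oplus\Phi^\diamond$ as a flag cone, and $\Phi^\perp=\operatorname{span}\Phi^\diamond$ is spanned by some of its blocks.

Finally, $\operatorname{span}\Phi$ is the affine hull of $\Gamma\cap(s^\circ-\Gamma)$, which Lemma 2.1 computes. If $\Gamma^j=G/F$, then $\operatorname{span}E=\operatorname{span}F+(W_j\cap\operatorname{span}\Phi)$. In the dual case, $\operatorname{span}E=\operatorname{span}F+(W_j\cap\Phi^\perp)$. □

It remains to control the digits of $L_i$ and $e_i$. The definition of $L_i$ uses both $L$ and $L^\perp$, so one might expect the height to double. The next lemma rules this out, and it is the reason for replacing $M$ by $K$ in (3.4).

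**Lemma 3.6.** *Let $V\subset\mathbb R^r$ be a rational subspace, and let $J$ be an integer matrix that is symmetric or skew-symmetric, with operator norm at most $\kappa$, where $\kappa\ge1$. Put $V'=\{v\in V:Jv\in V^\perp\}$ and $t=\dim V-\dim V'$. Then*
$$h(V')\le h(V)+\tfrac t2\log_2\kappa.$$

*Proof.* We may assume $t>0$. Extend a basis of the lattice $V'\cap\mathbb Z^r$ to a basis of $V\cap\mathbb Z^r$ by vectors $u_1,\dots,u_t$. Since $J^{\mathsf T}=\pm J$, the form $\langle Ju,v\rangle$ on $V$ vanishes whenever either argument lies in $V'$, and it is nondegenerate on $V/V'$. The integer matrix $\Theta=(\langle Ju_a,u_b\rangle)_{a,b}$ is therefore nonsingular.

Replacing each $u_a$ by its orthogonal projection onto $V'^\perp$ does not change $\Theta$. The projected vectors span a parallelepiped of volume $2^{h(V)-h(V')}$. Expressing them in an orthonormal basis of their span, we obtain
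$$1\le|\det\Theta|\le\kappa^t\,2^{2(h(V)-h(V'))}.\qquad\square$$

**Lemma 3.7.** *All the subspaces $L_i$ and vectors $e_i$ produced by Algorithm 3.2 are short.*

*Proof.* On $\mathbb R^N\times\mathbb R^N$ define
$$J_1(d,\lambda)=(Kd-\lambda,\ d),\qquad J_2(d,\lambda)=(Hd,\ 0).$$
Both are integer matrices of norm at most $1+\|M_i\|$. The first is skew-symmetric and the second is symmetric.

Applying the construction of Lemma 3.6 to $L\times\Lambda$ and $J_1$ gives
$$V_1=\{(d,\lambda):\ d\in U,\ \lambda\in\Lambda,\ Kd-\lambda\in L^\perp\}.$$
By Lemma 3.3(ii), $J_2$ is positive semidefinite on $V_1$. Applying the construction to $V_1$ and $J_2$ therefore gives
$$V_2=\{(d,\lambda)\in V_1:\langle Hd,d\rangle=0\}=\{(d,\lambda)\in V_1:d\in D\}.$$
Since $U\perp\Lambda$, the map $(d,\lambda)\mapsto d+\lambda$ is an isometry of $V_2$ onto $L_i$. It sends integer vectors to integer vectors, so $h(L_i)\le h(V_2)$. The two dimension drops add up to at most $2N$. Hence
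$$h(L_i)\le h(L_{i-1})+h(\Lambda)+N\log_2(1+\|M_i\|). \tag{3.8}$$
By Lemmas 3.5 and 2.2, the last two terms are bounded by a fixed polynomial in $\sigma$. Summing (3.8) over at most $k\le\sigma$ levels and using Lemma 2.2, we conclude that every $L_i$ is short. This bound does not involve the sizes of the vectors $e_i$.

Since $L$ is short, Lemma 3.5 shows that $\mathcal P$ and the orthant in Step 2 are defined by inequalities
$$\langle a,(z,\lambda)\rangle\le\langle c,e_{i-1}\rangle+c_0,$$
where $a$, $c$ and $c_0$ are short and integral. A vertex is the solution of $2N$ linearly independent such inequalities, taken with equality. Cramer's rule gives
$$e_i=\frac{Re_{i-1}+u}{\delta},$$
with a short integer matrix $R$, a short integer vector $u$ and a short positive integer $\delta$. Write $e_{i-1}$ as an integer vector divided by one common denominator. Passing to $e_i$ adds at most a fixed polynomial in $\sigma$ to the largest number of digits among the numerators and the denominator. After at most $k$ levels, $e_i$ is still short. □

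To implement Step 1 we use the separating hyperplane of projection methods such as [15]. Its use inside the ellipsoid method follows [1].

**Lemma 3.8.** *At every level, $Z$ is defined by short inequalities. Separation over $Z$ takes time bounded by a fixed polynomial in $\sigma$ and the size of the query.*

*Proof.* The first claim is trivial if $Z=\emptyset$. Otherwise $Z$ is a projection of $\mathcal P$, which is defined by short inequalities, and Lemma 2.1(i) applies. The bound holds for every face $\Phi$ of $\Gamma$, so it is available before $\Phi$ is known.

Lemmas 3.5 and 3.7 give a presentation of $X$. Let $z$ be a rational query. If $z\notin X$, separate it from $X$. Otherwise minimize $\langle A(z),v\rangle$ subject to $z+v\in X$ and $\|v\|_\infty\le1$. If the minimum is zero, then $z\in Z$.

If the minimum is $-\gamma<0$, attained at $v$, put
$$t=\frac{\gamma}{2(\gamma+|\langle Mv,v\rangle|)},\qquad y=z+tv\in X.$$
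Then $\langle A(y),v\rangle=-\gamma+t\langle Mv,v\rangle<0$, and so $\langle A(y),z-y\rangle>0$. By (3.5), the inequality $\langle A(y),\cdot-y\rangle\le0$ is valid on $Z$, and it is violated by $z$. □

**Theorem 3.9.** *Under Assumptions 1 and 2, Algorithm 3.2 runs in time bounded by a polynomial in $\sigma$ that does not depend on $k$. It either finds the first $i$ with $S_i=\emptyset$, or returns a representation (3.3) of $S_k$. In the second case:*

(i) *an exact rational point of $S_k$ can be computed in polynomial time, and so can separation and linear optimization over $S_k$;*

(ii) *if $C$ is given by $m$ inequalities, no oracle is needed, and $S_k$ is the projection of an explicitly computed polyhedron in $\mathbb R^{n+m}$ defined by linear equations and $m$ inequalities.*

*Proof.* Correctness follows by induction from Lemmas 3.3 and 3.4, since $Z$ is empty exactly when $S_i$ is.

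By Lemmas 3.5 and 3.7, each level starts from a short triple $(e,L,\Gamma)$ in which $\Gamma$ is a flag cone. Step 1 takes polynomial time by Lemmas 3.8, 2.1 and 3.5(ii). The point $z^\circ$ serves only to identify $\Phi$ and is then discarded.

Since $\Phi=\Gamma_i\cap\operatorname{span}\Phi$ and $\Phi^\diamond=\Gamma_i\cap\Phi^\perp$, Lemma 3.5 gives a presentation of $\mathcal P$. By Lemma 2.1 we find a point of $\mathcal P$, an orthant containing it, and the vertex required in Step 2. Step 3 is Gaussian elimination.

Every oracle used at level $i$ is built directly from the oracle for $C$ and the current triple, by a bounded number of nested operations. It never calls an oracle of an earlier level. One fixed polynomial therefore bounds the cost of every level, and there are at most $\sigma$ levels.

Statement (i) follows from Lemma 2.1 applied to $X_k$ and $\pi(X_k)$. For (ii), every face $\Phi$ of $\mathbb R^m_+$ satisfies $\Phi\oplus\Phi^\diamond=\mathbb R^m_+$. Hence $\Gamma_i=\mathbb R^m_+$ for all $i$. □

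**Corollary 3.10.** *Let $f$, $g$ and $C$ satisfy Assumption 1. Suppose that $g$ is pseudomonotone on $C$ with respect to its solution set and that $f$ is pseudomonotone on $C$. Then one can decide in polynomial time whether the BEP has a solution, and compute one exactly if it does.*

*Proof.* Apply Remark 3.1 and Theorem 3.9 with $g_1=g$ and $g_2=f$. □

**Corollary 3.11.** *Under Assumption 1, add to each $g_i$ a term $\psi_i(y)-\psi_i(x)$, where $\psi_i:\mathbb R^n\to\mathbb R$ is convex and piecewise linear, with a given presentation of its epigraph. Suppose that the resulting sets $S_i$ satisfy*
$$\langle A_i(x),p-x\rangle+\psi_i(p)-\psi_i(x)\le0\qquad\forall x\in S_{i-1},\ p\in S_i.$$
*Then one can compute a point of $S_k$, or detect that $S_k$ is empty, in polynomial time.*

*Proof.* Let $\tilde C=\{(x,u)\in C\times\mathbb R^k:u_j\ge\psi_j(x)\ \forall j\}$. Let $\tilde A_i(x,u)$ consist of $A_i(x)$ followed by the $i$-th unit vector of $\mathbb R^k$. By induction, the solution sets of the new hierarchy are
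$$\tilde S_i=\{(x,u)\in\tilde C:\ x\in S_i,\ u_j=\psi_j(x)\text{ for }j\le i\}.$$
Indeed, $(x,u)\in\tilde S_{i-1}$ solves level $i$ exactly when $\langle A_i(x),y-x\rangle+\psi_i(y)-u_i\ge0$ for all $y\in S_{i-1}$. Taking $y=x$ forces $u_i=\psi_i(x)$. By (3.1) and convexity, the remaining condition says that $x\in S_i$. Since $u_i\ge\psi_i(x)$ on $\tilde C$, the assumed inequality gives (3.2) for the new hierarchy, and Theorem 3.9 applies. □

## 4. Examples

The first example gives applications. The others explain the form of the algorithm and the role of its assumptions. Where only an operator $A_i$ is specified, the bifunction is $\langle A_i(x),y-x\rangle$.

**Example 4.1 (Markets and games).** Consider a Nash–Cournot market as in [10, Example 4.1], with a decreasing affine price, convex quadratic costs and rational data. Its matrix $M_1$ is positive semidefinite. One may first impose market equilibrium, then minimize the total violation of linear emission bounds, and finally minimize the distance to a reference plan. Corollary 3.11 solves this problem exactly in polynomial time, even when no equilibrium meets the emission bounds.

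Next, let two players choose from rational polytopes with polynomial-time linear optimization, such as matching or spanning tree polytopes. Let $R_1,\dots,R_k$ be ranked zero-sum payoff matrices. At stage $i$, each player keeps the strategies that are optimal for $R_i$ in the game restricted to the surviving strategies. This is problem (1.1) with the skew-symmetric operators $A_i(x,y)=(R_iy,-R_i^{\mathsf T}x)$. Theorem 3.9 solves it in polynomial time for any number of stages.

**Example 4.2 (Exponentially many facets).** Let
$$C=\{(x,y,t)\in\mathbb R^r\times\mathbb R^r\times\mathbb R:\ |x_j|\le1,\ |y_j|\le t\le1\},\qquad A_1(x,y,t)=(y,-x,1).$$
The solutions are the saddle points of $\langle x,y\rangle-t$. The minimizing player minimizes $\max\{0,\|x\|_1-1\}$, and the maximizing player maximizes $-\|y\|_1-t$. Thus $S_1=\{x:\|x\|_1\le1\}\times\{0\}$ has $2^r$ facets, while $C$ is defined by $4r+1$ inequalities. The projection in Theorem 3.9(ii) cannot be avoided.

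**Example 4.3 (Weighted sums need exponentially many digits).** Let $C=[-2,2]^{2k-2}$, with blocks of variables $(u_j,t_j)$ for $j=1,\dots,k-1$. In block $j$, add $(u_j,0)$ to $A_j$, add $(t_j,-u_j)$ to $A_{j+1}$, and add $(0,t_j-1)$ to $A_k$. There are no other terms, so every $A_i$ is monotone.

The hierarchy decouples into blocks. Level $j$ forces $u_j=0$, after which the skew term has no effect. Level $k$ then forces $t_j=1$. Hence $S_k$ is a single point.

Take positive weights with $w_k=1$. Suppose that a point of $Sol(\sum_iw_iA_i,C)$ lies within $1/3$ of $S_k$ in the maximum norm. This point is interior to $C$, so
$$w_ju_j+w_{j+1}t_j=0,\qquad -w_{j+1}u_j+t_j-1=0.$$
Therefore $t_j=(1+w_{j+1}^2/w_j)^{-1}$. The condition $t_j\ge2/3$ gives $2w_j\ge(2w_{j+1})^2$, and hence
$$w_1\ge2^{\,2^{k-1}-1}.$$

**Example 4.4 (Without Assumption 2, the digits can double).** Let $C=\mathbb R^{r+1}$, with coordinates $x_0,\dots,x_r$ and unit vectors $\epsilon_0,\dots,\epsilon_r$. Define
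$$A_1(x)=(x_1-2x_0)\epsilon_1,\qquad A_i(x)=x_i\epsilon_0-x_{i-1}\epsilon_{i-1}\quad(2\le i\le r),\qquad A_{r+1}(x)=(x_0-1)\epsilon_0.$$
Put $\tau_j=2^{2^{j-1}}$. For $1\le i\le r$ we have $S_i=\{x:x_j=\tau_jx_0\text{ for }1\le j\le i\}$. This is clear for $i=1$. For $i\ge2$, the vector $A_i(x)$ is orthogonal to the subspace $S_{i-1}$ exactly when $x_i=\tau_{i-1}x_{i-1}$, which gives the induction step.

The unique point of $S_{r+1}$ thus has $x_r=2^{2^{r-1}}$. Every level is a system of linear equations, yet the answer has exponential size.

**Example 4.5 (Requiring (3.2) at one solution gives an NP-hard problem).** We use a quadratic encoding in the style of Murty and Kabadi [13]. Given positive integers $a_1,\dots,a_r$, the NP-complete Partition problem asks for $s\in\{\pm1\}^r$ with $\langle a,s\rangle=0$. Let
$$C=\{z=(x,t):\ |x_j|\le t\le1\},\qquad\omega(z)=\langle a,x\rangle^2+\sum_{j=1}^r(t^2-x_j^2),\qquad A_1=\tfrac12\nabla\omega.$$
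On $C$ we have $\langle A_1(z),0-z\rangle=-\omega(z)\le0$. Thus (3.2) holds at the solution $p=0$, which is the hypothesis of [1].

Testing with $y=0$ shows that every point of $S_1$ is a zero of $\omega$. Conversely, every zero of $\omega$ in $C$ minimizes $\omega$ on $C$, and so lies in $S_1$. Hence $S_1$ consists of the origin and the segments from the origin to the points $(s,1)$, where $s$ is a partition.

Let $w=(1,2,\dots,2^{r-1},0)$ and $A_2(z)=z-2(r+1)w$. This operator is strongly monotone, so $S_2$ has at most one point. If there is no partition, then $S_2=\{0\}$.

Otherwise, let $z^*=(s,1)$ maximize $\langle w,\cdot\rangle$ among the partitions. These values are distinct odd integers, and they are symmetric about zero. Hence, if $y$ is the origin or any other endpoint,
$$\langle w,z^*-y\rangle\ge1,\qquad\langle z^*,y-z^*\rangle\ge-2(r+1).$$
It follows that $\langle A_2(z^*),y-z^*\rangle\ge0$ for these points $y$, and therefore on all of $S_1$. So $S_2=\{z^*\}$.

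The BEP has a unique solution in both cases, and its last coordinate decides Partition. Approximating that solution within $1/3$ is therefore NP-hard.

**Example 4.6 (Nonlinear data).** Let $a_1,\dots,a_r,b$ be positive integers. On $C=\prod_j[0,a_j]\times[0,1]$, define
$$A_1(u,t)=(u_1^2-a_1,\dots,u_r^2-a_r,\,0),\qquad A_2(u,t)=\Big(-t,\dots,-t,\ \sum_ju_j-b\Big).$$
Both operators are monotone on $C$, and $S_1=\{(\sqrt{a_1},\dots,\sqrt{a_r})\}\times[0,1]$. The solution of the BEP has $t=0$ if $\sum_j\sqrt{a_j}>b$, and $t=1$ if $\sum_j\sqrt{a_j}<b$. Equality can occur only when every $a_j$ is a square, and that case is easy to check.

Thus, with one quadratic operator, even approximation within $1/3$ would decide the square-root sum problem. No polynomial-time algorithm is known for that problem; see [7].

## 5. Conclusion

For bifunctions of affine type over rational polyhedra, pseudomonotonicity with respect to the solution set makes equilibrium selection exactly solvable in polynomial time, for any number of levels. The strong monotonicity of the upper level assumed in [10] is not needed for this class. Unless P = NP, the pseudomonotonicity inequality cannot be relaxed from all solutions to a single one.

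The algorithm uses the ellipsoid method, and we make no claim about its practical speed. It would be useful to know whether Step 1 can be carried out by an interior point method under Assumption 2 alone.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

[2] J.M. Borwein, H. Wolkowicz, Facial reduction for a cone-convex programming problem, *J. Austral. Math. Soc. Ser. A*, **30** (1981), 369–380.

[3] R.I. Boţ, E. Chenchene, D.A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181 (2026).

[4] O. Chadli, Z. Chbani, H. Riahi, Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities, *J. Optim. Theory Appl.*, **105** (2000), 299–323.

[5] D. Cortild, M. Marschner, M. Staudigl, Regularization methods for solving hierarchical variational inequalities with complexity guarantees, arXiv:2512.20772 (2025).

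[6] R.W. Cottle, J.-S. Pang, R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] K. Etessami, M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM J. Comput.*, **39** (2010), 2531–2597.

[8] M.S. Gowda, Affine pseudomonotone mappings and the linear complementarity problem, *SIAM J. Matrix Anal. Appl.*, **11** (1990), 373–380.

[9] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] L.O. Jolaoso, K.O. Aremu, O.K. Oyewole, A self-adaptive inertial subgradient extragradient algorithm for solving bilevel equilibrium problems, manuscript.

[11] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.*, **20** (1980), 223–228.

[12] A. Moudafi, Proximal methods for a class of bilevel monotone equilibrium problems, *J. Glob. Optim.*, **47** (2010), 287–292.

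[13] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.*, **39** (1987), 117–129.

[14] W.M. Schmidt, On heights of algebraic subspaces and diophantine approximations, *Ann. of Math.*, **85** (1967), 430–472.

[15] M.V. Solodov, B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37** (1999), 765–776.

[16] T. Yuying, B.V. Dinh, D.S. Kim, S. Plubtieng, Extragradient subgradient methods for solving bilevel equilibrium problems, *J. Inequal. Appl.*, **2018** (2018), Paper No. 327.

[17] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530 (2024).
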